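# Estimation and variable selection for partially functional linear models with a fixed fraction of outlying curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partially functional linear model when a fixed fraction $\alpha<1/2$ of the predictor curves is replaced by arbitrary curves. The replacement may depend on all covariates but not on the regression errors, and the responses are recorded correctly. We assume sub-Gaussian covariates whose projections have bounded densities, together with eigenvalue, identifiability and sparsity conditions. A single estimator then recovers the scalar coefficients and the regression function under every error distribution, without knowing it, and thresholding gives consistent variable selection. Its rate is $(\log\log n/\log n)^{1/2}$ in the worst case. The rate improves automatically to $(\log n)^{-1/2}$ for normal errors, to $1/\log n$ for Cauchy errors, and to a power of $n$ for Laplace errors. The logarithmic rates are minimax. For a fixed number of scalar covariates the power is minimax up to logarithms, and it shows that one scalar coefficient is essentially as hard to estimate as the whole regression function. The estimator uses bounds on the model constants and is defined by exhaustive search.

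*AMS subject classifications:* 62G05, 62G20, 62G35

*Keywords:* Partially functional linear regression model; Outlying curves; Unknown error distribution; Minimax rate; Variable selection

## 1. Introduction

Many studies record a curve, such as a spectrum, together with several scalar measurements on each unit. The partially functional linear model relates a response to both kinds of covariate. Shin (2009) analysed least squares in this model, Lu, Du, and Sun (2014) quantile regression, and Kong, Xue, Yao, and Zhang (2016) the high-dimensional case. The usual picture is that the scalar coefficients can be estimated at the rate $n^{-1/2}$, and the slope function at the rate of Hall and Horowitz (2007).

Du, Xu, and Cao (2018) applied the composite quantile regression of Zou and Yuan (2008) to this model. They had two aims. One was to avoid specifying the error distribution. The other was to identify the significant scalar covariates when some curves are outliers. Their theorems concern the first aim only, since every curve is assumed to be recorded correctly. Estimators designed to resist high-leverage curves are available; see Maronna and Yohai (2013) and Boente, Salibian-Barrera, and Vena (2020). However, we know of no result in this literature that gives consistency when a fixed fraction of the curves is arbitrarily wrong.

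There is reason to doubt that such a result exists. When whole observations are contaminated arbitrarily, the minimax error of linear regression does not tend to zero (Gao, 2020). Consistency under a fixed fraction of outliers has been obtained when the covariates are clean and the response outliers do not depend on them (Suggala, Bhatia, Ravikumar, & Jain, 2019; d'Orsi, Novikov, & Steurer, 2021). Diakonikolas, Gao, Kane, Pensia, and Xie (2026) let the response outliers depend on the covariates, which are again clean.

The closest work concerns the location model with mean-shift outliers. Following Cai and Jin (2010), Kotekal and Gao (2024) found the minimax rate for normal noise, which is $(\log n)^{-1/2}$ for a fixed fraction of outliers. Diakonikolas, Iakovidis, Kane, and Liu (2026) treated a general *known* noise distribution, with bounds on the sample size that agree up to a power. They also observed that consistency is impossible for band-limited noise, whose characteristic function has bounded support. A wrong curve also acts as a mean shift. In our problem, however, the noise distribution is unknown, the shifts depend on the covariates and occur at points of arbitrary leverage, and the principal components are contaminated too.

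In this paper we show that the two aims of Du et al. (2018) can be met together, and we determine the cost. Suppose that the curves are damaged without regard to the regression errors and that Conditions C1–C4 below hold.

1. One estimator is consistent for the scalar coefficients and the regression function, for every fraction $\alpha<1/2$ and **every** error distribution. This includes band-limited distributions and those without moments.
2. It attains the minimax rate for band-limited, normal, Cauchy and Student errors. With a fixed number of scalar covariates, it does so up to logarithms for Laplace and related errors. It knows neither the error distribution nor the smoothness.
3. For Laplace errors the minimax rate of a *single scalar coefficient* is a nonparametric power of $n$, which depends on the eigenvalues of the curve. The usual separation between the parametric and functional parts is lost.
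4. These rates saturate. They do not improve even if the slope is exactly proportional to the first eigenfunction.

Section 2 presents the model, the estimator and the main results. Section 3 applies them to specific error distributions, and Section 4 concludes. The proofs are in the Appendix.

## 2. Estimation and variable selection

### 2.1. Partially functional linear regression model with outlying curves

Let $(Z_i,X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(Z,X,Y)$, where
$$Y=Z^T\theta+\int_0^1\beta(t)X(t)\,dt+\varepsilon. \tag{1}$$
Here $Z\in\mathbb R^p$ and $X\in L_2[0,1]$ have mean zero. The error $\varepsilon$ is independent of them, with distribution $F$ and characteristic function $\varphi$. We observe $(Z_i,X_i^*,Y_i)$, where some of the $X_i^*$ differ from $X_i$.

Write $W=(Z,X)$, $W_i^*=(Z_i,X_i^*)$ and $v_0=(\theta,\beta)$. For $v=(\vartheta,b)\in\mathbb R^p\times L_2[0,1]$, put
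$$\langle v,W\rangle=Z^T\vartheta+\langle b,X\rangle,\qquad \|v\|^2=|\vartheta|^2+\|b\|^2,\qquad \sigma(v)^2=E\langle v,W\rangle^2.$$
We identify $b$ with $(0,b)$. Thus $\sigma(\hat v-v_0)$ is the error of an estimated regression function. Let $K$ be the covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The positive constants $c,C$ may change from line to line.

The following conditions involve constants $A\ge1$, $a>1$, $r\in[0,1/2]$ and $\alpha\in(0,1/2)$.

**C1:** Whenever $\sigma(v)>0$, the variable $V=\langle v,W\rangle/\sigma(v)$ has a density bounded by $A$, and $E\exp(V^2/A^2)\le2$.

**C2:** $E\|X\|^2\le A$ and $\lambda_j\le Aj^{-a}$. Also $|\langle\beta,b\rangle|\le A\sigma(b)^{2r}$ whenever $\|b\|=1$.

**C3:** $\sigma(\vartheta,b)\ge|\vartheta|/A$ and $\sigma(\vartheta,0)\le A|\vartheta|$ for all $(\vartheta,b)$. Moreover $|\theta|\le A$, and $\theta$ has at most $k$ nonzero entries, where $1\le k\le p$ and $q:=k\log(ep)\le\sqrt n$.

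**C4:** $X_i^*\ne X_i$ for at most $\alpha n$ indices, and $(\varepsilon_i)_{i\le n}$ is independent of $(Z_i,X_i,X_i^*)_{i\le n}$.

For given $F$, let $\mathcal P$ be the class of all parameters, covariate distributions and replacement mechanisms satisfying C1–C4.

**Remark 1.** Gaussian covariates satisfy C1 with $A\ge2$. The last part of C2 holds if $\beta=K^ru$ with $\|u\|\le A$, and for $r=0$ it says only that $\|\beta\|\le A$. No eigenvalue spacing is needed. Condition C2 of Du et al. (2018), together with $\lambda_j\le Cj^{-a}$, implies our C2 with $r=1/2$. The first part of C3 is their identifiability condition in uniform form, and $p$ may be much larger than $n$. Under C4, both the damaged records and the false curves may be chosen with full knowledge of the parameters, of $F$ and of all covariates.

### 2.2. Estimation method based on exchanging residuals

The idea is to eliminate $F$ without estimating it. For any trial fit, the distribution of the residuals is approximately $F$ convolved with the distribution of the noiseless residuals. Take two trial fits, and convolve the noisy residuals of one with the noiseless residuals of the other. Whatever $F$ is, the result is approximately unchanged when the two fits are exchanged. We look for noiseless responses that have this symmetry and are linear in the observed covariates on most of the sample. The symmetry is a version of the cross-relation used in blind channel identification (Xu, Liu, Tong, & Kailath, 1995).

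The method uses $\alpha$, $k$ and a large constant $L$. Set
$$\eta=\frac{1-2\alpha}{9},\qquad \tau_n=\sqrt{q/n}\,\log n,\qquad t_m=\sqrt{(q+m)(\log n)/n}.$$
Let $w$ be the convolution square of a smooth even probability density supported in $[-1/2,1/2]$, and let $\psi(x)=\int e^{\mathrm izx}w(z)\,dz$. Then $\psi$ is integrable and 1-Lipschitz, and $0\le\psi\le\psi(0)=1$. Call $v=(\vartheta,b)$ *sparse* if $\vartheta$ has at most $2k$ nonzero entries.

*Step 1: robust principal components.* Define
$$\hat\sigma(v)=\operatorname{median}_{i}|\langle v,W_i^*\rangle|+\tau_n\|v\|.$$
For $1\le m\le n$, choose an $m$-dimensional subspace $H_m$ that minimizes
$$\sup\{\hat\sigma(b):b\perp H_m,\ \|b\|=1\}$$
up to a factor 2. This is a variant of projection pursuit (Bali, Boente, Tyler, & Wang, 2011).

Let $\Theta$ be the set of $v=(\vartheta,b)$ with $\|v\|\le L$ and at most $k$ nonzero entries in $\vartheta$. Let $V_m$ be a smallest $1/n$-net in $\Theta\cap(\mathbb R^p\times H_m)$. These choices use only the $W_i^*$. A volume bound gives $|V_m|\le n^{3(q+m)}$ for large $n$.

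*Step 2: regular subsamples.* Call $S\subset\{1,\dots,n\}$ *regular* if $|S|\ge(1-\alpha)n$ and, for every sparse $v$,
$$\frac1n\sum_{i\in S}\min(1,|\langle v,W_i^*\rangle|)\le\eta\quad\text{if }\hat\sigma(v)\le1/L, \tag{2}$$
$$\frac1{n^2}\sum_{i,j\in S}\psi(\langle v,W_i^*-W_j^*\rangle)\le\eta^2\quad\text{if }\hat\sigma(v)\ge L\text{ and }\|v\|\le1/\tau_n. \tag{3}$$

*Step 3: the exchange condition.* Let $\ell_i(v)$ be $\langle v,W_i^*\rangle$ clipped to $[-L^3,L^3]$. For $y\in\mathbb R^n$, let
$$R_y^v=\frac1n\sum_{i=1}^n\delta_{y_i-\ell_i(v)}$$
be the empirical distribution of the residuals. For probability measures on $\mathbb R$, put
$$d(P,Q)=\sup_I\big|P(I)^{1/2}-Q(I)^{1/2}\big|,$$
where $I$ ranges over all intervals.

A quadruple $(\tilde v,\tilde r,S,\mu)$, with $\tilde v=(\tilde\theta,\tilde\beta)\in\Theta$, $\tilde r\in\{0,\frac1{2n},\dots,\frac12\}$ and $\mu\in\mathbb R^n$, is *admissible* if:

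(a) $|\langle\tilde\beta,b\rangle|\le L\hat\sigma(b)^{2\tilde r}$ whenever $\|b\|=1$;

(b) $S$ is regular, $\mu_i=\langle\tilde v,W_i^*\rangle$ for $i\in S$, and $n^{-1}\sum_{i=1}^n\exp(\mu_i^2/L^2)\le3$;

(c) for all $m\le n$ and all $v,v'\in V_m$,
$$d\big(R_Y^v*R_\mu^{v'},\ R_Y^{v'}*R_\mu^v\big)\le Lt_m.$$

The estimator $\hat v=(\hat\theta,\hat\beta)$ is the first component of an admissible quadruple with the largest $\tilde r$, or zero if there is none. Our bounds hold simultaneously for all such quadruples.

**Theorem 1.** *Assume C1–C4, and let $L$ be a constant exceeding a threshold that depends only on $A$ and $\alpha$. Put $s=a(r+1/2)$. Define $\rho_n$ by any of the following cases that applies.*

*(i) $F$ is arbitrary:* $\rho_n=(\log\log n/\log n)^{1/2}$.

*(ii) $|\varphi(z)|\ge c\exp(-C|z|^\kappa)$ for some $\kappa>0$:* $\rho_n=(\log n)^{-1/\kappa}$.

*(iii) $F$ has a bounded density, $\varphi$ is twice continuously differentiable and has no zeros, and $|(1/\varphi)^{(j)}(z)|\le C(1+|z|)^{\nu+1-j}$ for $j=0,1,2$ and some $\nu\ge1/2$:*
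$$\rho_n=\Big(\frac{\log n}{n}\Big)^{\gamma}+\Big(\frac{q\log^2n}{n}\Big)^{1/(2\nu+1)},\qquad\gamma=\frac{s}{1+(2\nu+1)s}. \tag{4}$$

*Then, for each fixed $F$, there is a constant $C$ such that*
$$|\hat\theta-\theta|+\sigma(\hat v-v_0)\le C\rho_n,\qquad\|\hat\beta-\beta\|\le C\rho_n^{2r/(1+2r)} \tag{5}$$
*with probability tending to one, uniformly over $\mathcal P$.*

**Remark 2.** The estimator does not depend on $F$, $a$ or $r$. Part (i) may seem to conflict with the impossibility result for band-limited noise mentioned in Section 1. The difference is that an outlying curve leaves the response intact. The noiseless responses therefore have light tails, and information at low frequencies can be continued analytically to high ones.

### 2.3. Variable selection and optimality

Let $\mathcal I=\{j:\theta_j\ne0\}$ and $\hat{\mathcal I}=\{j:|\hat\theta_j|>\varrho_n\}$. The following is immediate from (5).

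**Corollary 1.** *Under the conditions of Theorem 1, if $\varrho_n\ge C\rho_n$ and $\min_{j\in\mathcal I}|\theta_j|>2\varrho_n$, then $P(\hat{\mathcal I}=\mathcal I)\to1$. In particular, if the nonzero coefficients are bounded away from zero, $\varrho_n=(\log n)^{-1/3}$ gives consistent selection for every $F$.*

The next theorem gives lower bounds that hold even when $F$ is known and the covariates are Gaussian.

**Theorem 2.** *Let $a>1$, $r\in[0,1/2]$ and $\alpha\in(0,1/2)$, and let $A$ be large enough in terms of $a$. Define $\underline\rho_n$ as follows.*

*(i) $\varphi$ vanishes outside $[-1,1]$:* $\underline\rho_n=(\log\log n/\log n)^{1/2}$.

*(ii) $|\varphi(z)|\le C\exp(-c|z|^\kappa)$ with $0<\kappa\le2$, and $E|\varepsilon|^c<\infty$ for some $c>0$:* $\underline\rho_n=(\log n)^{-1/\kappa}$.

*(iii) $\varphi(z)=(1+z^2)^{-(\nu+1)/2}$ with $\nu\ge1/2$:* $\underline\rho_n=n^{-\gamma}(\log n)^{-3/2}$, *with $\gamma$ as in (4).*

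*Then, for some $c>0$,*
$$\liminf_n\inf_{\hat\theta}\sup_{\mathcal P}P\big(|\hat\theta_1-\theta_1|\ge c\underline\rho_n\big)\ge\tfrac12,$$
$$\liminf_n\inf_{\hat\beta}\sup_{\mathcal P}P\big(\|\hat\beta-\beta\|\ge c\underline\rho_n^{2r/(1+2r)}\big)\ge\tfrac12.$$
*No selection rule is uniformly consistent over the members of $\mathcal P$ whose nonzero coefficients are at least $c\underline\rho_n$ in absolute value.*

*When $r=1/2$, these statements remain true for the subclass in which $(Z,X)$ is Gaussian, $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$, and $\beta$ is proportional to the first eigenfunction of $K$.*

**Remark 3.** Without outliers, Du et al. (2018, Remark 2) point out that the functional covariate does not affect the asymptotic behaviour of their estimator of $\theta$. Their squared error for the slope is $n^{-(2b-1)/(a+2b)}$, which improves with the smoothness index $b$. Both features disappear under C4. In case (iii), with $p$ fixed, $\theta_1$ and the whole regression function have the same minimax exponent $\gamma$. Under their smoothness condition, with $\lambda_j\asymp j^{-a}$, this exponent is $a/\{1+(2\nu+1)a\}$ for every $b$.

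Neither restriction in C4 can be removed.

**Proposition 1.** *Let $A$ be as in Theorem 2. Uniformly consistent estimation of $\theta$ is impossible if $\alpha=1/2$. If $F$ has a density and the replacement may depend on the responses, it is impossible for every $\alpha>0$.*

## 3. Examples

Take $r=1/2$ and $p$ fixed. Then $|\hat\theta-\theta|$ and $\|\hat\beta-\beta\|^2$ have the same rate, shown in Table 1. Rows two to four cover five of the six error distributions simulated by Du et al. (2018). For the sixth, the log-normal, Theorem 1(i) gives consistency, but we do not determine the optimal rate.

**Table 1.** Rates with a fixed fraction of outlying curves.

| Error distribution | Rate | Optimality |
|---|---|---|
| Density $(1-\cos y)/(\pi y^2)$, a worst case | $(\log\log n/\log n)^{1/2}$ | exact order |
| Normal | $(\log n)^{-1/2}$ | exact order |
| Cauchy, Student $t$ | $(\log n)^{-1}$ | exact order |
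| Normal contaminated by Cauchy or $t(3)$ | $(\log n)^{-1}$ | exact order |
| Laplace ($\nu=1$) | $n^{-a/(1+3a)}$ | up to logarithms |

Their simulated curves are Brownian motions, for which $a=2$. Over the corresponding class, Laplace errors give the rate $n^{-2/7}$ for $\theta$, up to logarithms. The table also shows that adding a 1% Cauchy component to normal errors *improves* the rate. What matters for detecting wrong curves is the smoothness of the error density rather than the weight of its tails.

## 4. Conclusion

Under C1–C4, a fixed fraction of arbitrary outlying curves does not prevent consistent estimation or selection of the scalar effects, whatever the error distribution. It does slow the attainable rates, and it can tie the scalar coefficients to the functional part of the model.

The results are statistical. We give no efficient algorithm and no numerical study. A logarithmic gap remains in case (iii), and we have not tracked the dependence of the constants on $\alpha$.

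## Appendix. Proofs of theorems

All statements are for sufficiently large $n$. Write
$$\mu_i^0=\langle v_0,W_i\rangle,\qquad S_0=\{i:X_i^*=X_i\},\qquad \sigma_n(v)=\sigma(v)+\tau_n\|v\|.$$
Note that $\sigma_n$ is a norm and $\sigma_n(v)\le C\|v\|$.

**Lemma 1.** *There is $C_0=C_0(A,\alpha)$ such that, for large $L$ and with probability tending to one uniformly over $\mathcal P$:*

*(i) $\sigma_n(v)/C_0\le\hat\sigma(v)\le C_0\sigma_n(v)$ for all sparse $v$;*

*(ii) $S_0$ is regular, and $n^{-1}\sum_i\exp\{(\mu_i^0)^2/L^2\}\le3$.*

**Proof.** Let $B_n$ be the set of sparse $v$ with $\|v\|\le1/\tau_n$, and let $e_1,\dots,e_n$ be independent random signs. By C2, $E\|n^{-1}\sum e_iX_i\|\le\sqrt{A/n}$. By C1, C3 and a $1/2$-net on each support, the expected supremum of $n^{-1}\sum e_iZ_i^T\vartheta$ over unit vectors with at most $2k$ nonzero entries is at most $C\sqrt{q/n}$. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) therefore give, for every 1-Lipschitz $G$,
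$$E\sup_{v\in B_n}\Big|\frac1n\sum_iG(\langle v,W_i\rangle)-EG(\langle v,W\rangle)\Big|\le\frac{C}{\log n}. \tag{A.1}$$

Apply this to $G_1(x)=\min(1,|x|)$ and $G_2(x)=\min\{1,(2-|x|)_+\}$. With probability tending to one, both suprema are at most $\eta/2$. Recall that $\alpha+\eta<1/2$, and let $v\in B_n$.

If $\sigma(v)\le\eta/2$, the empirical mean of $G_1$ is at most $\eta$, so the median of the $|\langle v,W_i^*\rangle|$ is at most 1. If $\sigma(v)\ge8A/\eta$, the empirical mean of $G_2$ is at most $\eta$ by C1, so that median is at least 1. For a general sparse $v\neq0$, apply the first statement to $v/\max\{2\sigma(v)/\eta,\tau_n\|v\|\}$. When $\sigma(v)\ge8A\tau_n\|v\|/\eta$, apply the second to $8Av/\{\eta\sigma(v)\}$. This proves (i).

If $\hat\sigma(v)\le1/L$, then $v\in B_n$ and $\sigma(v)\le C_0/L\le\eta/2$. This gives (2) for $S_0$.

Since $\psi\ge0$, the left side of (3) for $S_0$ is at most
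$$\int\Big|\frac1n\sum_{i=1}^ne^{\mathrm iz\langle v,W_i\rangle}\Big|^2w(z)\,dz.$$
Apply (A.1) to $\cos(zx)$ and $\sin(zx)$ and integrate against $w$. Uniformly on $B_n$, the last display equals
$$E\psi(\langle v,W_1-W_2\rangle)+o_p(1)\le A\|\psi\|_1/\sigma(v)+o_p(1).$$
The vectors in (3) have $\sigma(v)\ge L/C_0-1$, so (3) holds for large $L$.

Finally, $\sigma(v_0)\le C$. For large $L$, the variable $\exp\{(\mu_i^0)^2/L^2\}$ has second moment at most 2 by C1, and Chebyshev's inequality applies. ∎

**Lemma 2.** *With probability tending to one, uniformly over $\mathcal P$ and $F$,*
$$d\big(R_Y^v*Q,\ F*R_{\mu^0}^v*Q\big)\le4t_m$$
*for all $m\le n$, all $v\in V_m$ and all probability measures $Q$.*

**Proof.** By Minkowski's inequality, convolution with $Q$ does not increase $d$. So take $Q=\delta_0$, and condition on all true and observed covariates. This fixes the nets. By C4 the variables $Y_i-\ell_i(v)$ are independent, with average distribution $\bar P=F*R_{\mu^0}^v$.

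For a fixed interval $I$, Chernoff's bound and the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ give
$$P\big(|R_Y^v(I)^{1/2}-\bar P(I)^{1/2}|>t\big)\le2e^{-nt^2}.$$
The $j/n$-quantiles of $\bar P$ divide $\mathbb R$ into at most $2n$ cells, each a point or an open interval of mass at most $1/n$. Every interval lies between two unions of consecutive cells whose masses differ by at most $2/n$. There are at most $4n^2$ such unions.

Take $t=\sqrt7\,t_m$, and note that $t+\sqrt{2/n}\le4t_m$. The total failure probability is at most $\sum_{m\le n}8n^2n^{-4(q+m)}\to0$. ∎

We now work on the events of Lemmas 1 and 2. Round $r$ down to a grid point $r'$. For large $L$, the quadruple $(v_0,r',S_0,\mu^0)$ is admissible. Indeed, (a) and (b) follow from C2 and Lemma 1. Condition (c) follows from Lemma 2, because $F*R_{\mu^0}^v*R_{\mu^0}^{v'}$ is symmetric in $v$ and $v'$.

Let $(\hat v,\hat r,S,\mu)$ be the selected quadruple. Then $\hat r\ge r-1/(2n)$. Since $\tau_n\le\hat\sigma(b)\le C$ for unit $b$, we obtain
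$$|\langle\beta,b\rangle|+|\langle\hat\beta,b\rangle|\le C\sigma_n(b)^{2r}\qquad(\|b\|=1). \tag{A.2}$$

**Lemma 3.** *There are constants $C_1,C_2$ such that, for each $m\le n$, there is a difference $D=P_1-P_2$ of probability measures with the following properties.*

*(i) $d(F*P_1,F*P_2)\le Ct_m$.*

*(ii) $\int e^{u|y|}\,d(P_1+P_2)(y)\le Ce^{Cu^2}$ for all $u\ge0$.*

*(iii) If $h\ge C_1(m^{-s}+\tau_n)$ and $\int\psi(y/h)\,dD(y)<\eta$, then $\sigma(\hat v-v_0)\le C_2h$.*

**Proof.** Compare $H_m$ with the span of the first $m$ eigenfunctions of $K$. By Lemma 1(i),
$$\sigma_n(b)\le C(m^{-a/2}+\tau_n)\|b\|\quad\text{for }b\perp H_m.$$
Let $b$ be the component of $\beta$, or of $\hat\beta$, orthogonal to $H_m$. Applying (A.2) to $b/\|b\|$ gives $\|b\|\le C(m^{-a/2}+\tau_n)^{2r}$. Hence there are $v,v'\in V_m$ with
$$\sigma_n(v_0-v)+\sigma_n(\hat v-v')\le C(m^{-s}+\tau_n). \tag{A.3}$$

Define
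$$P_1=R_{\mu^0}^v*R_\mu^{v'},\qquad P_2=R_{\mu^0}^{v'}*R_\mu^v.$$
Part (i) follows from (c) and Lemma 2. Part (ii) follows from the clipping, the exponential moment bounds on $\mu^0$ and $\mu$, and the inequality $u|y|\le y^2/L^2+L^2u^2/4$.

For (iii), suppose that $h\ge C_1(m^{-s}+\tau_n)$ and $\sigma(\hat v-v_0)>C_2h$. For large $L$ we have $\hat\sigma(v),\hat\sigma(v')\le L^2$. Apply (2) to $v/L^3$ and $v'/L^3$. This gives subsets $S_0'\subset S_0$ and $S'\subset S$, each of size at least $(1-\alpha-2\eta)n$, on which neither $\ell_i(v)$ nor $\ell_i(v')$ is clipped.

A pair $(i,j)\in S_0'\times S'$ contributes to $P_1$ the point
$$\langle v_0-v,W_i^*\rangle+\langle\hat v-v',W_j^*\rangle.$$
For large $C_1$, (A.3) allows us to apply (2) to $(v_0-v)/h$ and $(\hat v-v')/h$. Since $\psi(x+y)\ge1-\min(1,|x|)-\min(1,|y|)$,
$$\int\psi(y/h)\,dP_1(y)\ge(1-\alpha-2\eta)^2-2\eta. \tag{A.4}$$

Now consider $P_2$. The pairs with $i\in S_0'$ contribute the measure $U*R_\mu^v$, where $U=n^{-1}\sum_{i\in S_0'}\delta_{\langle v_0-v',W_i^*\rangle}$. A hat on a measure denotes its Fourier transform. By the Cauchy–Schwarz inequality,
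$$\int\psi(y/h)\,d(U*R_\mu^v)(y)\le\Big(\int|\hat U(z/h)|^2w(z)\,dz\Big)^{1/2}\le\eta.$$
The last step is (3) for $(v_0-v')/h$, together with $\psi\ge0$. This vector has norm at most $1/\tau_n$ for large $C_1$, and it has $\hat\sigma\ge L$ for large $C_2$, by (A.3).

The same argument, with $S$ and $(\hat v-v)/h$, bounds the contribution of the pairs with $j\in S'$ by $\eta$. The remaining pairs have mass at most $(\alpha+2\eta)^2$. Thus
$$\int\psi(y/h)\,dP_2(y)\le(\alpha+2\eta)^2+2\eta.$$
Subtracting this from (A.4) gives $\int\psi(y/h)\,dD\ge1-2\alpha-8\eta=\eta$, which proves (iii). ∎

### Proof of Theorem 1

It suffices to show that $\sigma(\hat v-v_0)\le C\rho_n$. Indeed, C3 then gives $|\hat\theta-\theta|\le C\rho_n$ and $\sigma_n(b)\le C\rho_n$ for $b=\hat\beta-\beta$, since $\tau_n\le\rho_n$ in each case. By (A.2), $\|b\|^2\le C\|b\|^{1-2r}\sigma_n(b)^{2r}$, which is the second bound in (5). We apply Lemma 3 in each case, using
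$$\int\psi(y/h)\,dD(y)=\int\hat D(z/h)w(z)\,dz. \tag{A.5}$$

For (i) and (ii), take $m=\lceil\sqrt n\rceil$, so that $m^{-s}+\tau_n=o(\rho_n)$. The function $U(y)=D((-\infty,y])$ has $\|U\|_1\le C$ by Lemma 3(ii). Thus $\|F*U\|_1\le C$, while $\|F*U\|_\infty\le Ct_m$ by Lemma 3(i). Plancherel's identity gives
$$\int\frac{|\varphi(z)\hat D(z)|^2}{z^2}\,dz\le Ct_m\le n^{-1/5}. \tag{A.6}$$

*Part (i).* By Lemma 3(ii), $\hat D$ is entire, satisfies $|\hat D(z)|\le Ce^{C|z|^2}$, and is $C$-Lipschitz on $\mathbb R$. For large $n$ we have $|\varphi|\ge1/2$ on $[0,2/\log n]$. The Lipschitz property and (A.6) then give
$$|\hat D(z)|\le Cn^{-1/15}\qquad(0\le z\le1/\log n).$$

Let $N=\lfloor\log n/(60\log\log n)\rfloor$ and $\omega=c\sqrt N$. Interpolate $\hat D$ at the points $z_j=j/\log^2n$, $j=1,\dots,N$. On $[-\omega,\omega]$, the absolute values of the Lagrange basis polynomials sum to at most
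$$N(2\omega\log^2n)^{N-1}\le(\log n)^{3N}\le n^{1/20}.$$
So the interpolating polynomial is $o(1)$ there. By Hermite's formula, the interpolation error at $z\in[-\omega,\omega]$ is
$$\frac1{2\pi\mathrm i}\oint_{|z'|=7\omega}\frac{\hat D(z')}{z'-z}\prod_{j=1}^N\frac{z-z_j}{z'-z_j}\,dz'.$$
Its modulus is at most $C3^{-N}e^{C\omega^2}$, which tends to zero when $c$ is small. Hence (A.5) is $o(1)$ for $h=1/\omega\asymp\rho_n$, and Lemma 3(iii) applies.

*Part (ii).* Take $h=C\rho_n$, with $C$ so large that $|\varphi|\ge n^{-1/20}$ on $[-1/h,1/h]$. By (A.6), the square of (A.5) is at most
$$Ch\int_{-1/h}^{1/h}|\hat D(z)|^2\,dz\le Ch^{-1}n^{-1/10}\to0.$$

*Part (iii).* Take $m=\lceil\rho_n^{-1/s}\rceil\le n$. By (4), $t_m\le C\rho_n^{\nu+1/2}$. Since $F$ has a bounded density, Lemma 3(i) gives
$$|(F*D)(I)|\le Ct_m|I|^{1/2} \tag{A.7}$$
for every interval $I$ of length $|I|$.

For $h\le1$, define
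$$G(x)=\int e^{\mathrm izx}w(z)\frac{h^{\nu+1}}{\varphi(z/h)}\,dz,\qquad g(y)=h^{-\nu-1}G(y/h).$$
Then $Eg(y+\varepsilon)=\psi(y/h)$. For $j\le2$, the $j$th derivative of $h^{\nu+1}/\varphi(z/h)$ is bounded by $C(h+|z|)^{\nu+1-j}$. So $zw(z)h^{\nu+1}/\varphi(z/h)$ and its first two derivatives are bounded uniformly in $h$. By Plancherel's identity $\|(1+x^2)G'\|_2\le C$, and hence $\int|G'(x)|(1+|x|^{1/2})\,dx\le C$.

Since $g$ vanishes at infinity,
$$g(y)=\int g'(x)\{1(y>x)-1(y>0)\}\,dx.$$
Up to sign, the braces are the indicator of an interval of length $|x|$. Therefore (A.7) gives
$$\Big|\int\psi(y/h)\,dD\Big|=\Big|\int g\,d(F*D)\Big|\le Ct_mh^{-\nu-1/2}\le C(\rho_n/h)^{\nu+1/2}.$$
This is less than $\eta$ when $h$ is a large multiple of $\rho_n$. Lemma 3(iii) completes the proof. ∎

### Proof of Theorem 2

We take $p=1$. For larger $p$, append independent standard normal covariates with zero coefficients. Put $\alpha_0=\alpha/8$, and let $\mathsf n$ be the standard normal density.

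**Step 1: a family of Gaussian models.** Let $(e_j)$ be an orthonormal basis of $L_2[0,1]$, and let $\xi,Z,\zeta_2,\zeta_3,\dots$ be independent standard normal variables. Let $u$ be a unit vector supported on the block $\{m+1,\dots,2m\}$, where $m\to\infty$. Put $\Delta=c_0m^{-s}$ with $c_0$ small, and let $0\le\theta\le\Delta$. Define
$$\beta=e_1+\Delta\sum_jj^{a/2}u_je_j,$$
$$X=\{\xi-\theta Z-\Delta u^T(\zeta+\bar u\xi)\}e_1+\sum_{j\ge2}j^{-a/2}(\zeta_j+\bar u_j\xi)e_j.$$
Here $\bar u=0$ if $r<1/2$. If $r=1/2$, set $\bar u_j=\lambda_*\Delta j^au_j$ with $\lambda_*=(1+\theta^2)/\|\beta\|^2$. In both cases $|\bar u|\le Cc_0$ and $\theta Z+\langle\beta,X\rangle=\xi$, so that
$$Y=\xi+\varepsilon.$$

The *null model* has $\Delta=\theta=0$, and we call its covariance operator $K_0$. For small $c_0$, the covariance of $(Z,X)$ lies between $1/2$ and 2 times its value in the null model. Also $\|K_0^{-r}\beta\|\le2$. By Jensen's inequality, for unit $b$,
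$$|\langle\beta,b\rangle|\le2\|K_0^rb\|\le2\langle K_0b,b\rangle^r\le4\sigma(b)^{2r}.$$
Thus C1–C3 hold.

When $r=1/2$, these models belong to the subclass in the theorem. Direct calculation gives
$$K\beta=E\{X(\xi-\theta Z)\}=\lambda_*\beta,\qquad\lambda_*\to1.$$
The other eigenvalues are those of the conditional covariance of $X$ given $\xi-\theta Z$. They are the eigenvalues of $M^{1/2}(\Lambda+\Delta^2uu^T)M^{1/2}$, where
$$\Lambda=\operatorname{diag}(j^{-a})_{j\ge2},\qquad M=I+\frac{\theta^2}{1+\theta^2}\bar u\bar u^T.$$
This operator differs from $\Lambda$ only on the block, and there by $O(\Delta^2)=o(m^{-a-1})$ in norm. Weyl's inequality gives the required spacing and shows that $\lambda_*$ is the largest eigenvalue.

**Step 2: the replacement mechanism.** Given $(\xi,Z)$, couple $\zeta+\bar u\xi$ maximally with a standard normal sequence $\zeta^*$. The two differ with probability at most $|\bar u|\le\alpha_0$, and $\zeta^*$ is independent of $(\xi,Z)$. Draw a displacement $T$, without using $\varepsilon$, and report
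$$X^*=(\xi-T)e_1+\sum_{j\ge2}j^{-a/2}\zeta_j^*e_j.$$
When the coupling succeeds, $X^*=X$ provided that $T$ equals
$$t:=\theta Z+\Delta u^T\zeta^*.$$

We treat the records independently and will ensure that $P(T\ne t)\le4\alpha_0$. More than $\alpha n$ curves are then replaced only with probability $o(1)$, and on that event we replace none. So C4 holds at a cost of $o(1)$ in total variation. From now on we write $\zeta$ for $\zeta^*$. An observation is equivalent to $(Z,\zeta,\xi-T,Y)$.

To construct $T$, we cancel the low frequencies of a small shift by rare larger shifts. This device comes from the location lower bounds of Cai and Jin (2010), Kotekal and Gao (2024) and Diakonikolas, Iakovidis, et al. (2026).

Let $J$ be an even real Schwartz function with $\int J=1$. Let $\varpi$ be a probability density with $\sup_{|y|\le1}|J'(x-y)|\le C\varpi(x)$. Write $J_h=h^{-1}J(\cdot/h)$, and similarly $\varpi_h$. For $|t|\le c_1h$ with $c_1$ small,
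$$Q_t=(1-\alpha_0)\{\delta_t+J_h-J_h(\cdot-t)\}+\alpha_0\varpi_h$$
is a probability measure with mass $1-\alpha_0$ at $t$, and
$$Q_t-Q_0=(1-\alpha_0)(\delta_t-\delta_0)*(\delta_0-J_h). \tag{A.8}$$
For $|t|>c_1h$, set $Q_t=Q_0$. Unless stated otherwise, $\hat J=1$ on $[-1,1]$.

In all three cases $F$ has a density $f$. Let $g(x,y)=\mathsf n(x)f(y-x)$, and write $(g\star Q)(x,y)=\int g(x+x',y)\,dQ(x')$. This is the density of $(\xi-T,Y)$ when $T\sim Q$ is independent of $(\xi,\varepsilon)$.

Let $\bar g$ be any density on $\mathbb R^2$ whose absolute moment of some order $c\in(0,1]$ is bounded by a constant. Use (A.8), and split the integral at the boundary of $[-B,B]^2$. For $h\le1\le B$ this gives
$$\operatorname{TV}(\bar g\star Q_t,\bar g\star Q_0)\le\|\bar g-\bar g\star J_h\|_1\le2B\|\bar g-\bar g\star J_h\|_2+CB^{-c}. \tag{A.9}$$

For (i) and (ii) we compare the null model with one alternative having $\theta=\Delta$. We choose $m$ so that $\Delta\asymp h$ and $P(|t|>c_1h)\le\alpha_0$, where $t$ always refers to the alternative. The coefficients differ by $\Delta$, and the slopes by at least
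$$\Delta m^{a/2}\asymp\Delta^{2r/(1+2r)}.$$
By Le Cam's two-point argument, it suffices to make the total variation for one observation $o(1/n)$, with $h\asymp\underline\rho_n$.

**Step 3: part (i).** Put $\omega=1/h$ and $N=\lfloor c_2\omega^2\rfloor$. Condition on $(Z,\zeta)$, so that $t$ is fixed, and let $\Xi=Q_t-Q_0$. We modify the displacement laws so that the first $N$ moments in $\xi$ match exactly. Define
$$M_j(x)=\int(x+x')^j\mathsf n(x+x')\,d\Xi(x'),\qquad0\le j\le N.$$
Then $\int M_j=0$.

The Fourier transform of $x^j\mathsf n(x)$ has modulus $|E(z+\mathrm i\xi)^j|e^{-z^2/2}$. For small $c_2$, $|z|\ge\omega$ and $j\le N+1$, this is at most
$$(2|z|)^je^{-z^2/2}\le(2\omega)^je^{-z^2/3}.$$
The function $\hat\Xi$ vanishes on $[-\omega,\omega]$, and it is bounded together with its derivative. Hence
$$\|M_j\|_1\le C(\|\hat M_j\|_2+\|\hat M_j'\|_2)\le C(2\omega)^{j+1}e^{-\omega^2/3}.$$

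Let $p_0,\dots,p_N$ be the polynomials of degree at most $N$ with $\int_{-1}^1y^lp_j(y)\,dy=1(l=j)$ for $l\le N$. Expanding them in Legendre polynomials shows that $|p_j|\le C^N$ on $[-1,1]$. Set
$$R(x\mid\xi)=\frac{1(|\xi|\le\omega/2)}{\mathsf n(\xi)}\sum_{j=0}^NM_j(x)(2/\omega)^{j+1}p_j(2\xi/\omega).$$
Then $\int R(x\mid\xi)\,dx=0$ and $E\{\xi^jR(x\mid\xi)\}=M_j(x)$ for $j\le N$. Moreover, for small $c_2$,
$$\sup_\xi\int|R(x\mid\xi)|\,dx\le C^Ne^{\omega^2/8-\omega^2/3}\to0.$$

Let $\Gamma_t(\cdot\mid\xi)$ be the law of $\xi-T$ given $\xi$, when $T\sim Q_t$. We draw the reported first coordinate from
$$(1-\alpha_0)(\Gamma_t+R^-)\ \text{ under the alternative},\qquad(1-\alpha_0)(\Gamma_0+R^+)\ \text{ under the null}.$$
The missing mass is nonnegative and equal in the two cases, and we put it at zero. Under either model, the displacement differs from its correct value with probability at most $3\alpha_0$.

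The two kernels differ by $(1-\alpha_0)(\Gamma_t-\Gamma_0-R)$. This difference integrates to the zero measure against $\xi^j\mathsf n(\xi)\,d\xi$ for every $j\le N$.

Now expand $f(y-\xi)$ in powers of $\xi$ up to order $N$. The polynomial terms cancel between the two models. Since $\varphi$ is supported in $[-1,1]$, Bernstein's inequality for band-limited functions gives $\|f^{(N+1)}\|_1\le\|f\|_1=1$. The total variation for one observation is therefore at most
$$\frac{E|\xi|^{N+1}}{(N+1)!}\le e^{-cN\log N}.$$
This is $o(1/n)$ when $\omega^2$ is a large multiple of $\log n/\log\log n$.

**Step 4: part (ii).** Use $T\sim Q_t$ under the alternative and $T\sim Q_0$ under the null. The Fourier transform of $g$ is $e^{-(z+z')^2/2}\varphi(z')$. Splitting at $|z'|=1/(2h)$ and using $\kappa\le2$, we get
$$\|g-g\star J_h\|_2^2\le C\iint_{|z|>1/h}e^{-(z+z')^2}|\varphi(z')|^2\,dz\,dz'\le Ce^{-ch^{-\kappa}}.$$
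In (A.9), take $B$ to be a large power of $n$, and then take $h$ to be a small multiple of $(\log n)^{-1/\kappa}$. The bound is then $o(1/n)$.

**Step 5: part (iii).** Here we first hide the direction $u$, and then use the resulting uncertainty about $u^T\zeta$ to hide $\theta$. Give $u$ the uniform distribution on the unit sphere of the block. Set
$$m=\big\lceil C_3(n\log^{2\nu+1}n)^{\gamma/s}\big\rceil,\qquad h_1=\Delta\log n,\qquad h=\frac{\Delta}{17\sqrt{\log n}},$$
with $C_3$ large. We compare $\theta=0$ with $\theta=\theta_n:=c_3h$, where $c_3$ is so small that $P(|\theta_nZ|>c_1h)\le\alpha_0$. Since $(2\nu+1)\gamma<1$, we have $\theta_n\ge c\underline\rho_n$.

Fix an integer $N_0>\nu+1$. Let $Q_t'$ be the measures of Step 2 at scale $h_1$, built from a different kernel. This kernel is $\mathsf n$ times an even polynomial, with vanishing moments of orders $1,\dots,N_0-1$, and $\varpi$ is the $N(0,2)$ density. Let
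$$T\sim Q'_{\Delta u^T\zeta}*Q_{\theta Z}.$$
Then $P(T\ne t)\le3\alpha_0+o(1)$.

*(a) One observation carries little information about $u$.* We claim that
$$\chi^2(g\star Q'_t,\ g\star Q'_0)\le Ch_1^{2\nu+1}\quad\text{for all }t. \tag{A.10}$$
Let $\Xi=Q_t'-Q_0'$ and $d\Xi_j(x)=x^j\,d\Xi(x)$. We have $g\star Q_0'\ge(1-\alpha_0)g$ and
$$\int\frac{\mathsf n(x+x_1)\,\mathsf n(x+x_2)}{\mathsf n(x)}\,dx=e^{x_1x_2}.$$
Change variables from $y$ to $y-x$ and expand the exponential. The left side of (A.10) is then at most
$$C\sum_{j\ge0}\frac1{j!}\int\frac{(f*\Xi_j)^2}{f}. \tag{A.11}$$

The density $f$ is a symmetric variance-gamma density. It is continuous and positive, and of order $|y|^{(\nu-1)/2}e^{-|y|}$ at infinity. Thus $1/f(y)\le C\cosh(3y/2)$. By Plancherel's identity on the lines $\operatorname{Im}z=\pm3/4$,
$$\int\frac{(f*\Xi_j)^2}{f}\le C\int_{|\operatorname{Im}z|=3/4}|z|^{-2\nu-2}|\hat\Xi_j(z)|^2\,|dz|.$$

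By (A.8), $\Xi$ annihilates polynomials of degree less than $N_0$, and
$$\int|x|^je^{|x|}\,d|\Xi|(x)\le C(Ch_1)^j\sqrt{j!}.$$
So the terms of (A.11) with $j\ge N_0$ sum to $O(h_1^{2N_0})$. For $j<N_0$, Taylor's formula gives $|\hat\Xi_j(z)|\le C\min\{1,(h_1|z|)^{N_0}\}$ on the two lines. Each of these terms is therefore $O(h_1^{2\nu+1})$, which proves (A.10).

*(b) The direction $u$ cannot be located.* Consider at most $n$ observations with a common $u$, each generated with its own prescribed value of $\theta\in\{0,\theta_n\}$. Let $P_*$ be their joint law when $Q'_{\Delta u^T\zeta}$ is replaced by $Q_0'$. It does not depend on $u$. Convolution with $Q_{\theta Z}$ cannot increase the $\chi^2$ divergence. Hence, for large $C_3$, the likelihood ratio $\mathcal L_u$ with respect to $P_*$ satisfies
$$E_*\mathcal L_u^2\le\exp(Cnh_1^{2\nu+1})\le e^{m/4}.$$

A ball of radius $1/4$ meets the sphere within a cap $\{u:u^Tu_0\ge7/8\}$. By the bound $P(u^Tu_0\ge x)\le e^{-mx^2/2}$ (Ball, 1997, Lemma 2.2), this cap has probability at most $e^{-m/3}$. The Cauchy–Schwarz inequality now gives, for every possibly randomized estimator $\hat u$,
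$$P(|\hat u-u|\le1/4)\le(e^{m/4}e^{-m/3})^{1/2}=e^{-m/24}. \tag{A.12}$$
Taking $\hat u_j=j^{-a/2}\langle\hat\beta,e_j\rangle/\Delta$ on the block gives $\|\hat\beta-\beta\|\ge\Delta m^{a/2}|\hat u-u|$. This proves the lower bound for the slope.

*(c) The two values of $\theta$ cannot be distinguished.* We change one observation at a time, as in Lindeberg's method. Let $P^{(i)}$ be the law of the data, averaged over $u$, when the first $i$ observations use $\theta_n$ and the others use 0.

Under $P^{(i-1)}$ and $P^{(i)}$, the observations other than the $i$th have the same joint law with $u$. Let $\Pi$ be the posterior law of $u$ given these observations. The pair $(Z,\zeta)$ of the $i$th observation is independent of them and of $u$. Given the other observations and this pair, the density of the rest of the $i$th observation is $\bar g\star Q_0$ or $\bar g\star Q_{\theta_nZ}$, where
$$\bar g=g\star\bar Q,\qquad\bar Q=\int Q'_{\Delta u^T\zeta}\,d\Pi(u).$$

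Let $|z|>1/h$, so that $h_1|z|\ge\log n$. For $|t|\le c_1h_1$, the Fourier transform of $Q_t'$ at $z$ equals $(1-\alpha_0)e^{\mathrm izt}+O(e^{-c\log^2n})$. Also $P(|\Delta u^T\zeta|>c_1h_1)\le Ce^{-c\log^2n}$. Let $u$ and $u'$ be conditionally independent draws from $\Pi$. Integrating over the normal vector $\zeta$ gives
$$E\Big|\int e^{\mathrm izx}\,d\bar Q(x)\Big|^2\le2E\exp\big(-\tfrac12z^2\Delta^2|u-u'|^2\big)+Ce^{-c\log^2n}.$$

The pair $(u,u')$ has the same law as the true direction and one posterior draw. A posterior draw is a randomized estimator, so (A.12) applies. The last display is therefore at most
$$2e^{-\Delta^2/(32h^2)}+2e^{-m/24}+Ce^{-c\log^2n}\le n^{-8}.$$

By Plancherel's identity, $E\|\bar g-\bar g\star J_h\|_2\le C\|g\|_2n^{-4}$. The first absolute moment of $\bar g$ is bounded by a constant. So (A.9), with $B=n^2$ and $c=1$, gives
$$\operatorname{TV}(P^{(i-1)},P^{(i)})\le Cn^{-2}.$$
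Summing over $i$ yields $\operatorname{TV}(P^{(0)},P^{(n)})\to0$. Up to $o(1)$, these two laws are mixtures of members of $\mathcal P$ with $\theta=0$ and with $\theta=\theta_n$. The statements on estimating and selecting $\theta$ follow. ∎

### Proof of Proposition 1

For a small fixed $\vartheta>0$ and $\theta\in\{0,\vartheta\}$, let
$$X^{\theta}=(\xi-\theta Z)e_1+\sum_{j\ge2}j^{-a/2}\zeta_je_j,\qquad\beta=e_1.$$
Both models satisfy C1–C3 and have $Y=\xi+\varepsilon$.

If $\alpha=1/2$ and $n$ is even, report $X_i^0$ for $i\le n/2$ and $X_i^\vartheta$ otherwise. The data then have the same law under both models.

If $F$ has a density, the total variation between the laws of $(Z,X^0,Y)$ and $(Z,X^\vartheta,Y)$ is $\frac12E\|g-g\star\delta_{\vartheta Z}\|_1$. By continuity of translation in $L_1$, this is below $\alpha/2$ for small $\vartheta$. The law of $(Z,Y)$ is the same in both models. A maximal coupling given $(Z,Y)$ therefore turns one model into the other by changing only curves, each with probability below $\alpha/2$. With probability tending to one, at most $\alpha n$ curves are changed. ∎
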